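\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\om}{\varOmega}
\newcommand{\x}{\mathfrak{u}}
\newcommand{\y}{\mathfrak{v}}
\newcommand{\w}{\mathfrak{w}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\Ho}{\mathring{H}^1}
\newcommand{\RT}{\mathcal{RT}_{\!0}}
\newcommand{\Ls}{\mathcal{L}_s}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title[Computable DPG loss functions]{Explicit and sharp error bounds for computable DPG loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cort\'es Castillo, Dahmen, and Gopalakrishnan proved parameter-robust error bounds for an ideal Discontinuous Petrov Galerkin (DPG) loss function for high-contrast diffusion. That loss cannot be evaluated, and they asked for explicit bounds for its computable version. We give such bounds, with numerical constants, on every simplicial mesh in dimension $d\ge2$. The computable loss bounds the $L_2$ error of state and flux robustly. In the full error norm it loses a logarithm: on shape-regular meshes, for large scaling parameter and test degree $p$, its best reliability constant has the exact order $1+\log(2+\beta)/\log p$, where $\beta$ is the largest product of resistivity and element diameter. Adding $d(d+1)$ explicit rational test functions per element removes this logarithm. As a result, both equivalence constants can be brought arbitrarily close to one over the whole unbounded parameter domain, with a number of test functions that does not depend on the parameter.
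\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and Motivation}
A neural network that maps the coefficients of a partial differential equation to a finite element function can be trained by minimizing a residual. Its predictions satisfy no Galerkin equations, so their accuracy has to be read off from the loss. This is possible when the loss is \emph{variationally correct}~\cite{BDO}, that is, equivalent to the squared error on the entire trial space. For the diffusion equation $-\dv(\alpha^{-1}\nabla u)=f$, the difficulty is to keep the equivalence constants under control when the resistivity $\alpha$ takes very large or very small values.

\subsection{Ideal vs.~Computable Losses}
Cort\'es Castillo, Dahmen, and Gopalakrishnan~\cite{CDG} address this with the ultraweak DPG formulation and a test norm containing a scaling parameter~$s$. Let $\hL_s$ be the squared dual norm of the residual, and let $c_\alpha$ be a stability constant of the first-order system. Building on~\cite[Theorem~7.9]{DG}, they show in~\cite[Theorem~6.1]{CDG} that
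\begin{equation}\label{eq:ideal}
 (1+k_{s,\alpha})^{-1}\|\x-\w\|_{s,\alpha}^2\le \hL_s(\w)\le(1+k_{s,\alpha})\|\x-\w\|_{s,\alpha}^2,
\end{equation}
where
\[
 k_{s,\alpha}=\frac12\Big(\frac{c_\alpha^2}{s^2}+\sqrt{\frac{c_\alpha^4}{s^4}+4\frac{c_\alpha^2}{s^2}}\,\Big).
\]
Here $\x$ is the exact solution, $\w$ is any prediction, and the norm is recalled in~\eqref{eq:norm}. For $s\ge c_\alpha$ the constants are bounded independently of~$\alpha$.

Evaluating $\hL_s$ requires an infinite-dimensional solve on each element. The networks in~\cite{CDG} are therefore trained with a loss $\Ls$ that uses only polynomial test functions. Finding an analogue of~\eqref{eq:ideal} with explicit constants for $\Ls$ is posed as an open question in~\cite[\S6.2]{CDG}.

\subsection{Related Works}
The scaled test norm goes back to~\cite{GMO}. Ideal and computable DPG residuals are usually compared through a Fortin operator~\cite{CaDG,GQ}, whose norm may depend on both $\alpha$ and~$s$. F\"uhrer and Heuer~\cite{FH} obtained robust Fortin operators for reaction-dominated diffusion by adding exponential layers to the test space. We borrow from them the idea of a parameter-dependent enrichment. Their norms treat the two test components separately, whereas the graph norm considered here couples them.

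Rewriting a DPG residual in least-squares form through conforming extensions of the traces is also a known device~\cite{CBHW,Storn}. Contrast-robust bounds for a weighted least-squares loss, in a coefficient-weighted energy norm, are proved in~\cite{Duque}. The recent work~\cite{CDG2} extends variational correctness to nonlinear problems over compact parameter sets. To our knowledge, the question about $\Ls$ has remained open.

\subsection{Our Contribution}
We answer it in the discrete setting of~\cite{CDG}, namely for the lowest order trial space and piecewise constant $\alpha$ and~$f$. Theorem~\ref{thm:main} gives, for every $s>0$,
\[
 \big[(1+4c_\alpha/s)^2+\delta\big]^{-1}\|\x-\w\|_{s,\alpha}^2\le\Ls(\w)\le(1+k_{s,\alpha})\|\x-\w\|_{s,\alpha}^2,
\]
with $c_\alpha$ normalized as in~\eqref{eq:c}. The upper bound is inherited from~\eqref{eq:ideal}, and the lower bound is new. The number $\delta$ does not depend on~$s$. In terms of $\beta=\max_K\alpha_Kh_K$, where $h_K$ is the diameter of an element $K$, we prove the following.
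\begin{itemize}
\item On every simplicial mesh, $\delta\le\frac32+\frac{5}{2\pi^2}\beta^2$. For the $\alpha$-independent $L_2$ part of the error, the lower bound holds without~$\delta$.
\item On shape-regular meshes, test degree $p$ gives $\delta\lesssim\log(2+\beta)/\log p$, and the resulting reliability constant has optimal order for $s\ge c_\alpha$. Thus no fixed polynomial degree reproduces the robustness of~\eqref{eq:ideal}.
\item With $d(d+1)$ additional rational test functions per element, $\delta\lesssim1/\log p$ for all~$\alpha$.
\end{itemize}
We also obtain a robust loss that needs no local solves, and a computable replacement for the two-parameter $L_2$ bounds of~\cite{CDG}.

The proofs do not use a Fortin operator. They rest on the fact that the interface error is measured by test functions in the element-wise kernel of the adjoint operator. This kernel is parametrized by harmonic functions, and the logarithm comes from harmonic functions that concentrate where two facets of an element meet.

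\subsection{Layout of the Paper}
Section~\ref{sec:model} describes the model problem, and Section~\ref{sec:loss} defines the losses and identifies the interface error. Section~\ref{sec:harm} contains the estimates on a single simplex. The main theorem and its consequences are in Section~\ref{sec:robust}.

\section{A parametric PDE model}\label{sec:model}

\subsection{The model problem}
Let $\om\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope of diameter $D$, with a conforming simplicial mesh $\om_h$. Let $\cl P_k$ be the space of possibly discontinuous piecewise polynomials of degree at most~$k$. The parameter domain $\cl Q$ consists of all positive functions in $\cl P_0$. For $\alpha\in\cl Q$ put
\[
 A_\alpha(q,u)=(\alpha q+\nabla u,\ \dv q),\qquad A_\alpha^*(\tau,\nu)=(\alpha\tau-\nabla\nu,\ -\dv\tau).
\]
The operator $A_\alpha$ maps $H(\dv)\times\Ho$ bijectively onto $L_2(\om)^{d+1}$. Given $f\in\cl P_0$, we denote by $\x_0=(q,u)$ the solution of $A_\alpha\x_0=(0,f)$. We write
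\[
 \alpha_K=\alpha|_K,\qquad a_K=\alpha_Kh_K,\qquad\beta=\max_Ka_K,\qquad\gamma|_K=\gamma_K=(1+a_K^2/\pi^2)^{1/2}.
\]

Unmarked norms and inner products are those of $L_2$. The constants hidden in $\lesssim$, $\sim$, and $O(\cdot)$ depend only on $d$ and the shape regularity of the mesh. In particular, they do not depend on $\alpha$, $s$, polynomial degrees, or element sizes. Inequalities with numerical constants require no shape regularity.

\subsection{The stability constant}
Throughout, $c_\alpha$ is any number such that
\begin{equation}\label{eq:c}
 \|\z\|\le c_\alpha\|A_\alpha\z\|\quad\text{for all }\z\in H(\dv)\times\Ho,\qquad
 \max_K\frac{\gamma_K^2}{\alpha_K}\le c_\alpha.
\end{equation}
The first condition is the one in~\cite{CDG}. The next result shows that, on shape-regular meshes, the second changes $c_\alpha$ by at most a constant factor.

\begin{proposition}\label{prop:c}
The choice $c_\alpha=\alpha_{\min}^{-1}+\alpha_{\max}D^2/\pi^2$ satisfies~\eqref{eq:c} on every mesh. If $c^*$ is the least constant in the first condition of~\eqref{eq:c}, then $\gamma_K^2/\alpha_K\lesssim c^*$. Moreover, if $A_\alpha\z=(G_1,G_2)$, then every $c_\alpha$ satisfying~\eqref{eq:c} gives
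\begin{equation}\label{eq:weighted}
 \|\z\|\le c_\alpha\big(\|\gamma^{-1}G_1\|+\|G_2\|\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $c_1=\alpha_{\min}^{-1}$, and let $c_2$ be the maximum of $\|w\|^2/\|\alpha^{-1/2}\nabla w\|^2$ over $\Ho$. Take $\z=(r,0)$ with $r\ne0$ smooth, divergence free, and supported in an element where $\alpha=\alpha_{\min}$. This shows $c_1\le c^*$. Taking $\z=(-\alpha^{-1}\nabla w,w)$ with a maximizing eigenfunction $w$ shows $c_2\le c^*$. An element bubble gives $\alpha_Kh_K^2\lesssim c_2$. Hence $\gamma_K^2/\alpha_K=\alpha_K^{-1}+\alpha_Kh_K^2/\pi^2\lesssim c^*$.

Now let $\z=(r,w)$ solve $A_\alpha\z=(G_1,G_2)$. If $G_2=0$, then $(r,\nabla w)=0$, so $\|\alpha^{1/2}r\|^2+\|\alpha^{-1/2}\nabla w\|^2=\|\alpha^{-1/2}G_1\|^2$. Therefore
\[
 \|\z\|^2\le\max(c_1,c_2)\|\alpha^{-1/2}G_1\|^2.
\]
The right side is at most $c_\alpha^2\|\gamma^{-1}G_1\|^2$, which gives~\eqref{eq:weighted} by linearity and~\eqref{eq:c}. It is also at most $(c_1+c_2)c_1\|G_1\|^2$.

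If $G_1=0$, then $\|\alpha^{1/2}r\|^2=\|\alpha^{-1/2}\nabla w\|^2=(G_2,w)\le c_2\|G_2\|^2$, so $\|\z\|^2\le(c_1+c_2)c_2\|G_2\|^2$. The two cases and the Cauchy--Schwarz inequality give $c^*\le c_1+c_2$. The first assertion follows from the Friedrichs bound $c_2\le\alpha_{\max}D^2/\pi^2$ and $h_K\le D$.
\end{proof}

\section{The DPG loss function}\label{sec:loss}

\subsection{The trial space and the error norm}
A trial function $\w=(\w_0,\hat\w)$ has an interior part $\w_0\in L_2(\om)^{d+1}$ and an interface part $\hat\w$. The latter consists of the traces $r\cdot n$ and $w$, on all element boundaries, of some $(r,w)\in H(\dv)\times\Ho$. Let $Z(\hat\w)$ be the set of all such pairs, and let $E\hat\w$ minimize $\|A_\alpha\z\|$ over $\z\in Z(\hat\w)$. The error norm of~\cite{CDG} is
\begin{equation}\label{eq:norm}
 \|\w\|_{s,\alpha}^2=\|\w_0\|^2+s^2\|A_\alpha E\hat\w\|^2.
\end{equation}
The exact solution is $\x=(\x_0,\hat\x)$, where $\hat\x$ collects the traces of $\x_0$.

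The test space is $\cl Y=\prod_K\big(H(\dv,K)\times H^1(K)\big)$, normed by
\[
 \|\y\|_{\cl Y,s}^2=\|A_\alpha^*\y\|^2+s^{-2}\|\y\|^2,
\]
with $A_\alpha^*$ applied on each element. By Green's formula, the ultraweak bilinear form can be written as
\begin{equation}\label{eq:b}
 b_\alpha(\w,\y)=(\w_0-\z,A_\alpha^*\y)+(A_\alpha\z,\y)\qquad\text{for any }\z\in Z(\hat\w).
\end{equation}

Let $\RT(K)=\mathbb R^d+x\,\mathbb R$, and let $\RT\subset H(\dv)$ be the associated Raviart--Thomas space. The discrete trial space $\cl X_h$ consists of all $\w$ such that $\w_0\in\cl P_0^{d+1}$ and $\hat\w$ is the trace of a pair
\[
 \w_h=(q_h,u_h)\in\RT\times(\cl P_1\cap\Ho).
\]
This pair is uniquely determined by $\hat\w$.

\subsection{Computable losses}
For a finite-dimensional subspace $\cl Y_h=\prod_K\cl Y_K$ of $\cl Y$, define
\begin{equation}\label{eq:loss}
 \Ls(\w)=\sup_{0\ne\y=(\tau,\nu)\in\cl Y_h}\frac{|(f,\nu)-b_\alpha(\w,\y)|^2}{\|\y\|_{\cl Y,s}^2}.
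\end{equation}
Its evaluation takes one Gram matrix solve per element. We assume that element integrals are computed exactly. The ideal loss $\hL_s$ is the supremum over all of~$\cl Y$.

We use two families of test spaces. The first is
\[
 \cl Y^p=\cl P_{p-1}^d\times\cl P_p,\qquad p\ge3.
\]
The space $\cl P_2^d\times\cl P_{d+1}$ of~\cite{CDG} contains $\cl Y^3$ and equals it when $d=2$.

For the second, call the intersection $e$ of two facets of $K$ a \emph{ridge}, and let $\omega\in(0,\pi)$ be its dihedral angle. Identify the plane orthogonal to $e$ isometrically with $\mathbb C$, so that $e$ projects to $0$ and $K$ projects into the sector $|\arg\zeta|\le\omega/2$. Let $\zeta_e(x)$ be the projection of~$x$. It is unique up to conjugation, and $\re\zeta_e\ge0$ on~$K$. Let $\cl S(K)$ be the span of the real and imaginary parts of
\[
 \frac1{1+\alpha_K\zeta_e},\qquad e\text{ a ridge of }K.
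\]
These are $d(d+1)$ functions, harmonic near $\overline K$. Set
\[
 \cl Y^{p,+}=\cl Y^p+\prod_K\big\{(\nabla v,\alpha_Kv):v\in\cl S(K)\big\}.
\]

\subsection{The residual and the interface error}
For $\w\in\cl X_h$ put
\[
 R=(R_1,R_2)=(-\alpha q_h-\nabla u_h,\ f-\dv q_h),\qquad g=(g_1,g_2)=\w_h-\w_0.
\]
On each element, $R_1$ and $g_1$ lie in $\RT(K)$, $R_2$ is constant, and $g_2$ is affine. We have $R=A_\alpha(\x_0-\w_h)$, and~\eqref{eq:b} gives
\begin{equation}\label{eq:res}
 (f,\nu)-b_\alpha(\w,\y)=b_\alpha(\x-\w,\y)=(R,\y)+(g,A_\alpha^*\y).
\end{equation}

Let $\cl H(K)$ be the space of harmonic functions in $H^1(K)$, with the inner product
\[
 (v,v')_*=(\nabla v,\nabla v')_K+\alpha_K^2(v,v')_K.
\]
The kernel $\cl N$ of $A_\alpha^*$ in $\cl Y$ consists of the functions that have the form $(\nabla v,\alpha_Kv)$, $v\in\cl H(K)$, on each element. Let $P$ and $P_h$ be the $L_2$-orthogonal projections onto $\cl N$ and $\cl N\cap\cl Y_h$. Put $V_K=\{v\in\cl H(K):(\nabla v,\alpha_Kv)\in\cl Y_K\}$. For a closed subspace $V\subset\cl H(K)$ and $r\in\RT(K)$, define
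\[
 J_V(r)=\sup_{0\ne v\in V}\frac{(r,\nabla v)_K^2}{\|v\|_*^2}.
\]

\begin{proposition}\label{prop:interface}
If $\cl Y^3\subset\cl Y_h$ and $\w\in\cl X_h$, then $\|A_\alpha E(\hat\x-\hat\w)\|=\|PR\|$ and
\[
 \|PR\|^2=\|R_2\|^2+\sum_KJ_{\cl H(K)}(R_1),\qquad
 \|P_hR\|^2=\|R_2\|^2+\sum_KJ_{V_K}(R_1).
\]
\end{proposition}

\begin{proof}
Since $Z(\hat\x-\hat\w)=\x_0-\w_h+Z(0)$, the number $\|A_\alpha E(\hat\x-\hat\w)\|$ is the distance from $R$ to $A_\alpha Z(0)$. Smooth functions compactly supported in the interiors of the elements are dense in $Z(0)$. Hence an $L_2$ function $\y$ is orthogonal to $A_\alpha Z(0)$ exactly when $A_\alpha^*\y=0$ in the sense of distributions on each element, that is, when $\y\in\cl N$. This proves the first identity.

Next, $(R,(\nabla v,\alpha_Kv))_K=(R_1,\nabla v)_K+\alpha_K(R_2,v)_K$. The first term vanishes on constants, and the second on functions of mean zero. Both $\cl H(K)$ and $V_K$ are $*$-orthogonal sums of the constants and their mean-zero functions, so the other two identities follow.
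\end{proof}

The part of the interface error that the discrete test space misses is thus measured by
\begin{equation}\label{eq:delta}
 \delta=\max_K\ \max_{0\ne r\in\RT(K)}\frac{J_{\cl H(K)}(r)-J_{V_K}(r)}{J_{V_K}(r)}.
\end{equation}
This number is independent of $s$, $f$, and $\w$. The denominators are positive by Lemma~\ref{lem:cubic} below.

\section{Harmonic test functions on a simplex}\label{sec:harm}

In this section we fix an element $K$, take all norms over $K$, and put the origin at its centroid. We write $a=a_K$, $\cl H=\cl H(K)$, and $\cl S=\cl S(K)$. Let $\cl H_p$ be the space of harmonic polynomials of degree at most~$p$, and let $\lambda_j$ be the barycentric coordinate that vanishes on the facet~$F_j$. Since $K$ is convex, the Payne--Weinberger inequality~\cite{Beb,PW} gives
\begin{equation}\label{eq:PW}
 \|v\|\le\frac{h_K}\pi\|\nabla v\|\qquad\text{for all $v\in H^1(K)$ of mean zero.}
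\end{equation}
In particular, $\|v\|_*\le\gamma_K\|\nabla v\|$ for such~$v$.

\subsection{Cubic test functions}
Let $\varPi$ be the $L_2$-orthogonal projection onto $\nabla\cl H_3$. In the plane, the next lemma amounts to approximating $\bar z$ by analytic polynomials, a problem tied to torsional rigidity~\cite{FS}. We need a bound that is valid for all shapes and dimensions.

\begin{lemma}\label{lem:cubic}
Every $r\in\RT(K)$ satisfies
\[
 \|r-\varPi r\|^2\le\tfrac35\|r\|^2,\qquad J_{\cl H_3}(r)\ge\tfrac25\gamma_K^{-2}\|r\|^2.
\]
\end{lemma}

\begin{proof}
The second inequality follows from the first by testing with the mean-zero $v$ for which $\nabla v=\varPi r$. Constant fields lie in $\nabla\cl H_3$ and are orthogonal to $x$, so it suffices to prove the first for $r=x$.

Let $N=d+1$ and $\mu_j=\lambda_j-1/N$, and let $\av\cdot$ denote the mean over~$K$. The formula $\av{\prod\lambda_j^{k_j}}=d!\prod k_j!/(d+\sum k_j)!$ gives
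\begin{gather*}
 \av{\mu_j\mu_k}=m_2\Big(\delta_{jk}-\frac1N\Big),\qquad
 \av{\mu_j\mu_k^2}=m_3\Big(\delta_{jk}-\frac1N\Big),\\
 \av{\mu_j^2\mu_k^2}-\av{\mu_j^2}\av{\mu_k^2}=m_4\Big(\delta_{jk}+\frac{\kappa-1}N\Big),
\end{gather*}
where
\begin{gather*}
 m_2=\frac1{N(N+1)},\qquad m_3=\frac{2(N-2)}{N^2(N+1)(N+2)},\\
 m_4=\frac{4(N-2)(2N-3)}{N^3(N+1)(N+2)(N+3)},\qquad
 \kappa=\frac{N^2(N-1)}{(N+1)(N-2)(2N-3)}.
\end{gather*}
For $N\ge3$ we have
\[
 \kappa\le\frac32,\qquad \frac{m_3^2}{m_2m_4}=\frac{(N-2)(N+3)}{(N+2)(2N-3)}\ge\frac25.
\]
Indeed, the first is an equality for $N=3$, and for $N\ge4$ it follows from $N^2\le(N+1)(2N-3)$. The second is equivalent to $(N-3)(N+6)\ge0$.

Let $\ell_j=|\nabla\mu_j|^{-1}$ be the heights of $K$, and put $H=\sum\ell_j^2$ and $G=N^2/\sum\ell_j^{-2}$. Then $G\le H$. Consider the gradient fields
\[
 \xi=\frac{dG}{N^2}\sum_j\mu_j\nabla\mu_j,\qquad
 \eta=\sum_j\ell_j^2\big(\mu_j^2-\av{\mu_j^2}\big)\nabla\mu_j.
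\]
They satisfy $\dv\xi=d$ and $\dv\eta=2\sum\mu_j=0$. Hence $x-\xi+t\eta\in\nabla\cl H_3$ for every real~$t$. Using $\sum\nabla\mu_j=0$, we find
\[
 \av{|\xi|^2}=\frac{d^2m_2G}{N^2},\qquad
 \av{\xi\cdot\eta}=\frac{dm_3G}N,\qquad
 \av{|\eta|^2}=m_4\Big(H+\frac{\kappa-1}N\Big|\sum_j\ell_j^2\nabla\mu_j\Big|^2\Big),
\]
and
\[
 \Big|\sum_j\ell_j^2\nabla\mu_j\Big|^2=\Big|\sum_j\Big(\ell_j^2-\frac GN\Big)\nabla\mu_j\Big|^2
 \le N\sum_j\Big(\ell_j-\frac G{N\ell_j}\Big)^2=N(H-G).
\]
Thus $\av{|\eta|^2}\le m_4Gy$ with $y=1+\frac32(H/G-1)$. Minimizing over $t$ and using $1/y\ge2-y$, we obtain
\[
 \av{|x-\varPi x|^2}\le\min_t\av{|\xi-t\eta|^2}\le\frac{d^2m_2G}{N^2}\Big(1-\frac2{5y}\Big)\le\frac35\,\frac{d^2m_2H}{N^2}.
\]
Finally, the vertices $x_j$ satisfy $\sum x_j=0$, $x=\sum\mu_jx_j$, and $d/N=\mu_j(x_j)\le|x_j|/\ell_j$. Therefore $\av{|x|^2}=m_2\sum|x_j|^2\ge d^2m_2H/N^2$.
\end{proof}

Cubic test functions also detect the term $g$ in~\eqref{eq:res}.

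\begin{lemma}\label{lem:g}
For $g\in\RT(K)\times\cl P_1(K)$ there is a $\y_g\in\cl P_2(K)^d\times\cl P_3(K)$ such that, for all $R\in\RT(K)\times\mathbb R$,
\[
 A_\alpha^*\y_g=g,\qquad\|\y_g\|\le c_\alpha\|g\|,\qquad
 |(R,\y_g)|\le\sqrt{3/5}\;c_\alpha\|\gamma_K^{-1}R_1\|\,\|g\|.
\]
\end{lemma}

\begin{proof}
Put $t=h_K/\pi$. Let $v_1$ be the mean-zero quadratic with $\nabla v_1=g_1$. Write $g_2(x)=\phi'(\xi\cdot x)$, where $\xi$ is a unit vector and $\phi$ is a univariate quadratic chosen so that $\phi(\xi\cdot x)$ has mean zero on~$K$. The field $\phi(\xi\cdot x)\xi$ is the gradient of a cubic and has divergence $g_2$. By~\eqref{eq:PW}, its norm is at most $t\|g_2\|$. Applying $I-\varPi$ to it, we get a mean-zero cubic $v_2$ with
\[
 \Delta v_2=g_2,\qquad\varPi\nabla v_2=0,\qquad\|\nabla v_2\|\le t\|g_2\|.
\]
Set $\y_g=-(\nabla v_2,\ \alpha_Kv_2+v_1)$. Then $A_\alpha^*\y_g=g$, and~\eqref{eq:PW} gives
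\[
 \|\y_g\|\le t\|g_1\|+t\gamma_K\|g_2\|\le t(1+\gamma_K^2)^{1/2}\|g\|.
\]
Since $\alpha_K^2t^2(1+\gamma_K^2)=\gamma_K^4-1$, condition~\eqref{eq:c} shows that $t(1+\gamma_K^2)^{1/2}\le c_\alpha$. In particular $t\le c_\alpha/\gamma_K$. The last assertion now follows from $(R,\y_g)=-(R_1-\varPi R_1,\nabla v_2)$ and Lemma~\ref{lem:cubic}.
\end{proof}

\subsection{Singular test functions}
The ratios $J_V(r)/\|r\|^2$ are invariant under dilations that preserve~$a$. In the rest of this section we therefore assume $h_K=1$ and $\alpha_K=a$. By shape regularity, the dihedral angles lie in a compact subset of $(0,\pi)$, and $|\zeta_e|\sim\lambda_j+\lambda_k$ on $K$ for $e=F_j\cap F_k$. Since $|\zeta_e+\epsilon|\sim|\zeta_e|+\epsilon$, polar coordinates give
\begin{equation}\label{eq:polar}
 \|(\zeta_e+\epsilon)^{-1}\|^2\lesssim\log(2+1/\epsilon),\qquad
 \|(\zeta_e+\epsilon)^{-2}\|\lesssim1/\epsilon,\qquad0<\epsilon\le1.
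\end{equation}

The next lemma converts a facet integral into volume integrals. Its building block is the biharmonic wedge function of Taylor's scraping flow~\cite{Taylor}.

\begin{lemma}\label{lem:facet}
For each facet $F$ there are a function $\psi\in\Ho(K)$ with $\|\psi\|_{H^1}\lesssim1$ and complex numbers $b_e=O(1)$ such that the functions
\[
 \sigma_{F,\epsilon}=\sum_{e\subset F}\re\frac{b_e}{\zeta_e+\epsilon}
\]
satisfy, for all $v\in H^1(K)$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:facet}
 \Big|\int_Fv+(\nabla\psi,\nabla v)-(\sigma_{F,\epsilon},v)\Big|\lesssim\|v\|+\epsilon\|\nabla v\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=F_j$, and let $t$ be the distance to the hyperplane containing~$F$. For $k\ne j$, let $(\varrho_k,\vartheta_k)$ be polar coordinates about $e=F_j\cap F_k$, with $\vartheta_k=0$ on $F_j$ and $\vartheta_k=\omega_k$ on $F_k$. Then $t=\varrho_k\sin\vartheta_k$.

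Choose $T_k\in\operatorname{span}\{\cos,\sin\}$ with $\int_0^{\omega_k}T_k\cos=1$ and $\int_0^{\omega_k}T_k\sin=0$, and put
\[
 \Phi_k(\vartheta)=\int_\vartheta^{\omega_k}\sin(\vartheta-\vartheta')\,T_k(\vartheta')\,d\vartheta',\qquad
 \varphi_k=\frac{\Phi_k(\vartheta_k)}{\sin\vartheta_k}.
\]
Then $\Phi_k''+\Phi_k=-T_k$, $\Phi_k'(0)=1$, and $\Phi_k(0)=\Phi_k(\omega_k)=\Phi_k'(\omega_k)=0$. So $\varphi_k$ is a smooth function of the angle, equals one on $F_j$, and vanishes with its gradient on~$F_k$. Moreover,
\[
 |\nabla^i\varphi_k|\lesssim\varrho_k^{-i}\ \ (0\le i\le2),\qquad
 |\varphi_k-1|\lesssim\frac t{\varrho_k},\qquad
 -\Delta(t\varphi_k)=\frac{T_k(\vartheta_k)}{\varrho_k}=\re\frac{b_e}{\zeta_e},
\]
where the last equality defines $b_e$.

Set $\psi=t\prod_{k\ne j}\varphi_k$. It vanishes on $\partial K$. Its outward normal derivative is $-1$ on $F$ and zero on the other facets. Also $|\nabla\psi|\lesssim1$ and $|\nabla^2\psi|\lesssim\sum\varrho_k^{-1}\in L_1(K)$. Hence Green's formula gives, for smooth $v$,
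\begin{equation}\label{eq:green}
 \int_Fv+(\nabla\psi,\nabla v)=-\int_Kv\,\Delta\psi.
\end{equation}
By the product rule, with all indices different from $j$,
\[
 \Delta\psi=\sum_k\Delta(t\varphi_k)\prod_{i\ne k}\varphi_i+t\sum_{i\ne k}\nabla\varphi_i\cdot\nabla\varphi_k\prod_{l\ne i,k}\varphi_l.
\]
Since $t\le\min(\varrho_i,\varrho_k)$, it follows that
\[
 |\Delta\psi+\sigma_{F,0}|\lesssim\sum_{i\ne k}\frac t{\varrho_i\varrho_k}\lesssim\sum_{i\ne k}\frac1{\lambda_i+\lambda_j+\lambda_k}.
\]
Each term on the right is constant if $d=2$. If $d\ge3$, it is comparable to the reciprocal distance to a face of codimension three. In both cases its $L_2$ norm is $O(1)$.

By~\eqref{eq:green} and density, it remains to show
\begin{equation}\label{eq:shift}
 \int_K\Big|\frac1{\zeta_e}-\frac1{\zeta_e+\epsilon}\Big|\,|v|\lesssim\|v\|+\epsilon\|\nabla v\|.
\end{equation}
The function $|\zeta|^{-1}(1+|\zeta|)^{-1}$ lies in $L_{3/2}(\mathbb R^2)$, and $H^1(\mathbb R^2)$ embeds in $L_3(\mathbb R^2)$. H\"older's inequality and scaling give
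\[
 \int_{\mathbb R^2}\frac{\epsilon\,|w|}{|\zeta|(|\zeta|+\epsilon)}\lesssim\|w\|_{L_2(\mathbb R^2)}+\epsilon\|\nabla w\|_{L_2(\mathbb R^2)}.
\]
Extend $v$ to $\mathbb R^d$ by an operator bounded in both $L_2$ and $H^1$, and apply this inequality in each plane orthogonal to $e$ that meets~$K$. Integrating over this bounded family of planes proves~\eqref{eq:shift}.
\end{proof}

\subsection{Dependence on the parameter and the degree}

\begin{proposition}\label{prop:J}
For all $r\in\RT(K)$, $a>0$, and $p\ge3$,
\begin{gather}
 J_{\cl H}(r)\lesssim\frac{\log(2+a)}{1+a^2}\|r\|^2,\qquad
 J_{\cl H}(r)-J_{\cl S}(r)\lesssim\frac{\|r\|^2}{1+a^2},\label{eq:Jup}\\
 J_{\cl H_p}(r)\gtrsim\frac{\log(2+\min(a,p))}{1+a^2}\|r\|^2,\label{eq:Jlow}\\
 J_{\cl H}(r)-J_{\cl H_p}(r)\lesssim(1+a)^4p^{-2/3}\|r\|^2.\label{eq:Japp}
\end{gather}
\end{proposition}

\begin{proof}
Let $v_r\in\cl H$ satisfy $(v_r,v)_*=(r,\nabla v)$ for all $v\in\cl H$. Then $v_r$ has mean zero, and
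\begin{equation}\label{eq:riesz}
 J_{\cl H}(r)=\|v_r\|_*^2\le\|r\|^2,\qquad J_{\cl H}(r)-J_V(r)=\min_{v\in V}\|v_r-v\|_*^2.
\end{equation}
The outward normal components $r_j=r\cdot n|_{F_j}$ are constants with $\max_j|r_j|\sim\|r\|$, and
\begin{equation}\label{eq:ibp}
 (r,\nabla v)=\sum_jr_j\int_{F_j}v-(\dv r,v),\qquad|\dv r|\lesssim\|r\|.
\end{equation}

\emph{Proof of~\eqref{eq:Jup}:} For $a\le1$, use~\eqref{eq:riesz}. For $a>1$, put $\sigma=\sum_jr_j\sigma_{F_j,1/a}\in\cl S$. By~\eqref{eq:polar},
\[
 \|\sigma\|^2\lesssim\log(2+a)\|r\|^2,\qquad\|\nabla\sigma\|\lesssim a\|r\|.
\]
For $v\in\cl H$, the term $(\nabla\psi,\nabla v)$ in~\eqref{eq:facet} vanishes. So~\eqref{eq:ibp} gives
\[
 |(v_r-a^{-2}\sigma,v)_*|\le|(r,\nabla v)-(\sigma,v)|+a^{-2}|(\nabla\sigma,\nabla v)|\lesssim a^{-1}\|r\|\,\|v\|_*.
\]
Thus $\|v_r-a^{-2}\sigma\|_*\lesssim a^{-1}\|r\|$, while $\|a^{-2}\sigma\|_*^2\lesssim a^{-2}\log(2+a)\|r\|^2$. Both estimates follow from~\eqref{eq:riesz}.

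\emph{Proof of~\eqref{eq:Jlow}:} Let $m=\lfloor\min(a,p)\rfloor$. By Lemma~\ref{lem:cubic}, we may assume that $m$ exceeds any fixed threshold. Choose $j$ with $|r_j|\sim\|r\|$, and any $k\ne j$. Let $\zeta=\zeta_e$ for $e=F_j\cap F_k$, oriented so that $\arg\zeta=\omega/2$ on~$F_j$. With $\mu=\cos(\omega/2)$, define
\[
 \phi(\zeta)=\frac{1-(1-\mu\zeta)^m}\zeta=\mu\sum_{l=0}^{m-1}(1-\mu\zeta)^l,\qquad
 v=\re\big(\mathrm i\,\mathrm e^{-\mathrm i\omega/2}\phi(\zeta)\big)\in\cl H_p.
\]
On $K$ we have $|\zeta|\le1$ and $\re\zeta\ge\mu|\zeta|$, so $|1-\mu\zeta|^2\le1-\mu^2|\zeta|$. Summing the series and its derivative gives
\[
 |\phi|\lesssim\min(m,|\zeta|^{-1}),\qquad|\phi'|\lesssim\min(m,|\zeta|^{-1})^2.
\]
By~\eqref{eq:polar} with $\epsilon=1/m$, we get $\|v\|_*^2\lesssim m^2+a^2\log m\lesssim a^2\log m$.

The integrals of $|\zeta|^{-1}$ over $K$ and over the facets other than $F_j,F_k$ are $O(1)$, hence so are those of $|v|$. On $F_j$ and $F_k$, the region $|\zeta|<1/m$ contributes $O(1)$ to the integral of~$v$. Elsewhere on these two facets, $v$ differs from $\re(\mathrm i\,\mathrm e^{-\mathrm i\omega/2}/\zeta)$ by at most $|\zeta|^{-1}\exp(-\mu^2m|\zeta|/2)$, which again contributes $O(1)$.

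The function $\re(\mathrm i\,\mathrm e^{-\mathrm i\omega/2}/\zeta)$ vanishes on $F_k$ and equals $\sin\omega/|\zeta|$ on $F_j$. Its integral over $F_j\cap\{|\zeta|\ge1/m\}$ is therefore $\sim\log m$ for large~$m$. By~\eqref{eq:ibp}, $|(r,\nabla v)|\gtrsim\|r\|\log m$, and~\eqref{eq:Jlow} follows.

\emph{Proof of~\eqref{eq:Japp}:} On a convex domain of diameter one, a weak solution $v$ of a homogeneous Dirichlet or Neumann problem with $\Delta v\in L_2$ satisfies $\|v\|_{H^2}\lesssim\|\Delta v\|+\|v\|$; see~\cite[\S\S3.1--3.2]{Gris}. Let $v_N$ be the mean-zero Neumann solution of $-\Delta v_N=a^2v_r$, and write $r=\nabla w$ with $w$ quadratic. Then $\nabla(v_r+v_N-w)$ is orthogonal to $\nabla\cl H$. So, up to a constant, $v_r+v_N-w$ lies in $\Ho(K)$, and its Laplacian is $-a^2v_r-\dv r$. Consequently,
\[
 \|v_r\|_{H^2}\lesssim\|r\|+a^2\|v_r\|\le(1+a)\|r\|.
\]
In view of~\eqref{eq:riesz}, it now suffices to prove
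\begin{equation}\label{eq:jackson}
 \min_{v\in\cl H_p}\|v_r-v\|_{H^1}\lesssim p^{-1/3}\|v_r\|_{H^2}.
\end{equation}
Estimates of this type, proved by dilation, are known (see~\cite{MHP}). We include an argument that is uniform in the shape of~$K$.

Let $t=p^{-1/3}/2$ and $\tilde v(x)=v_r((1-t)x)$. Integration along rays gives $\|v_r-\tilde v\|_{H^1}\lesssim t\|v_r\|_{H^2}$. The function $\tilde v$ is harmonic in the $2\epsilon$-neighborhood of $K$ for some $\epsilon\sim t$ with $\epsilon\le1/2$. Choose a smooth cutoff $\chi$, supported in this neighborhood and equal to one on the $\epsilon$-neighborhood, with $|\nabla^i\chi|\lesssim t^{-i}$ for $i\le2$. On $K$ we have $\tilde v=\cl E*\rho$, where $\cl E$ is the fundamental solution of $\Delta$ and
\[
 \rho=\Delta(\chi\tilde v),\qquad\|\rho\|_{L_1(\mathbb R^d)}\lesssim t^{-2}\|v_r\|_{H^1}.
\]

For $y\in\operatorname{supp}\rho$, let $\xi$ be the unit vector pointing from $y$ to the nearest point of~$K$. By convexity, $(x-y)\cdot\xi\ge\epsilon$ for $x\in K$, and also $|x-y|\le2$. With $L=4/\epsilon$ and $z=y+L\xi$, we obtain
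\[
 |x-z|^2\le L^2-4=L^2(1-\epsilon^2/4)\qquad\text{for all }x\in K.
\]
Expand $\cl E(x-y)$ about $x=z$ in its Gegenbauer series (the logarithmic series if $d=2$). The term of degree $l\ge1$ is $L^{2-d}Z_l((x-z)/L)$, where $Z_l$ is a homogeneous harmonic polynomial with $|Z_l|+|\nabla Z_l|\lesssim l^d$ on the unit sphere. Since $\epsilon^2p\sim p^{1/3}$, truncation at degree $p$ leaves a $C^1(\overline K)$ error of order at most
\[
 \sum_{l>p}l^d(1-\epsilon^2/4)^{(l-1)/2}\lesssim\epsilon^{-2d-2}\exp(-\epsilon^2p/16)\lesssim p^{-1}.
\]
Integrating the truncated series against $\rho$ gives a $v\in\cl H_p$ with $\|\tilde v-v\|_{H^1}\lesssim t^{-2}p^{-1}\|v_r\|_{H^1}$. This proves~\eqref{eq:jackson}.
\end{proof}

\section{Parameter robustness of computable losses}\label{sec:robust}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $\alpha\in\cl Q$, $f\in\cl P_0$, $s>0$, and $p\ge3$. Let $\Ls$ be the loss~\eqref{eq:loss} for a test space $\cl Y_h\supset\cl Y^p$, and let $c_\alpha$ and $\delta$ be as in~\eqref{eq:c} and~\eqref{eq:delta}.
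\begin{enumerate}
\item\label{it:1} For all $\w\in\cl X_h$,
\begin{equation}\label{eq:main}
 \Big[\Big(1+\frac{4c_\alpha}s\Big)^2+\delta\Big]^{-1}\|\x-\w\|_{s,\alpha}^2\le\Ls(\w)\le(1+k_{s,\alpha})\|\x-\w\|_{s,\alpha}^2,
\end{equation}
and $\delta\le\frac32+\frac5{2\pi^2}\beta^2$.
\item\label{it:2} For all $\w\in\cl X_h$, the interior error satisfies
\[
 \|\x_0-\w_0\|^2\le\Big(1+\frac{4c_\alpha}s\Big)^2\Ls(\w).
\]
\item\label{it:3} We have $\delta\lesssim\log(2+\beta)/\log p$.
\item\label{it:4} If $\cl Y_h\supset\cl Y^{p,+}$, then $\delta\lesssim1/\log p$.
\item\label{it:5} If $\cl Y_h\subset\cl P_m^d\times\cl P_m$ for some $m\ge3$, and $s\ge c_\alpha$, then
\[
 \sup_{\w\in\cl X_h,\ \w\ne\x}\frac{\|\x-\w\|_{s,\alpha}^2}{\Ls(\w)}\gtrsim1+\frac{\log(2+\beta)}{\log m}.
\]
\end{enumerate}
\end{theorem}

We comment on these statements before proving them. Items~(\ref{it:1}) and~(\ref{it:2}) apply to the loss implemented in~\cite{CDG}. For example, if $\beta\le1$ and $s\ge10c_\alpha$, then
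\[
 \tfrac14\|\x-\w\|_{s,\alpha}^2\le\Ls(\w)\le1.11\,\|\x-\w\|_{s,\alpha}^2,
\]
whatever the contrast, the dimension, and the shapes of the elements.

Items~(\ref{it:3}) and~(\ref{it:5}) determine the order of the best reliability constant for each shape-regular mesh, each $\alpha$, and each $s\ge c_\alpha$. For the test space of~\cite{CDG} it is $\log(2+\beta)$, and increasing $s$ does not change this. With the spaces $\cl Y^p$, the constant stays bounded as $\beta\to\infty$ if and only if $p$ grows at least like a positive power of~$\beta$.

By item~(\ref{it:4}), the space $\cl Y^{3,+}$ gives constants independent of $\alpha$ for $s\ge c_\alpha$. In two dimensions this costs six extra functions per triangle. Furthermore, for $0<\varepsilon\le1$ there is a $p$, depending only on $\varepsilon$, $d$, and shape regularity, for which $\cl Y^{p,+}$ gives $\delta\le\varepsilon/2$. Then
\[
 (1+\varepsilon)^{-1}\|\x-\w\|_{s,\alpha}^2\le\Ls(\w)\le(1+\varepsilon)\|\x-\w\|_{s,\alpha}^2
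\]
for all $\alpha\in\cl Q$ and $s\ge20c_\alpha/\varepsilon$. Our bound for this $p$ is exponential in $1/\varepsilon$, and we do not claim that it is optimal. If $s$ is chosen for each sample by means of Proposition~\ref{prop:c}, these constants carry over to the empirical risk on any set of parameters.

The assumption $f\in\cl P_0$ can be dropped at the price of data oscillation. Indeed, replacing $f\in L_2(\om)$ by its element-wise mean $\bar f$ changes $\Ls^{1/2}$ by at most $s\|f-\bar f\|$. It changes $\x$ by at most $(c_\alpha^2+s^2)^{1/2}\|f-\bar f\|$ in the norm~\eqref{eq:norm}.

From now on we abbreviate
\[
 e_0=\|\x_0-\w_0\|,\qquad\hat e=\|A_\alpha E(\hat\x-\hat\w)\|,\qquad\eta_1=\|\gamma^{-1}R_1\|,\qquad\eta_2=\|R_2\|.
\]
By~\eqref{eq:weighted}, Proposition~\ref{prop:interface}, and Lemma~\ref{lem:cubic},
\begin{equation}\label{eq:basic}
 \big|e_0-\|g\|\big|\le\|\x_0-\w_h\|\le c_\alpha(\eta_1+\eta_2),\qquad
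 \tfrac25\eta_1^2+\eta_2^2\le\|P_hR\|^2\le\hat e^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=c_\alpha/s$.

\emph{Proof of items (\ref{it:1})--(\ref{it:2}):} Apply~\eqref{eq:b} to $\x-\w$ with $\z=E(\hat\x-\hat\w)$. This gives $\Ls(\w)\le(e_0+c_\alpha\hat e)^2+s^2\hat e^2$. As a quadratic form in $(e_0,s\hat e)$, the right side has largest eigenvalue $1+k_{s,\alpha}$, which proves the upper bound in~\eqref{eq:main}.

For the lower bound, set
\[
 X=s\|P_hR\|,\qquad M=(\|g\|^2+X^2)^{1/2}.
\]
Testing~\eqref{eq:res} with $P_hR$ shows that $X^2\le\Ls(\w)$. Next, define $\y_g\in\cl Y^3$ on each element by Lemma~\ref{lem:g}, and test with $\y=\y_g+s^2P_hR\in\cl Y_h$. Since $A_\alpha^*\y=g$,
\begin{align*}
 \|\y\|_{\cl Y,s}&=\big(\|g\|^2+\|sP_hR+s^{-1}\y_g\|^2\big)^{1/2}\le(1+t)M,\\
 b_\alpha(\x-\w,\y)&=M^2+(R,\y_g)\ge M^2-\sqrt{3/5}\;c_\alpha\eta_1M.
\end{align*}
Therefore $M\le(1+t)\Ls(\w)^{1/2}+\sqrt{3/5}\,c_\alpha\eta_1$. By~\eqref{eq:basic} and the Cauchy--Schwarz inequality,
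\[
 \big(1+\sqrt{3/5}\big)\eta_1+\eta_2\le\big(5+\sqrt{15}\big)^{1/2}\|P_hR\|\le3\|P_hR\|.
\]
Combining these bounds with the first part of~\eqref{eq:basic}, we arrive at
\begin{equation}\label{eq:key}
 (e_0^2+X^2)^{1/2}\le M+c_\alpha(\eta_1+\eta_2)\le(1+t)\Ls(\w)^{1/2}+3tX\le(1+4t)\Ls(\w)^{1/2}.
\end{equation}
This contains item~(\ref{it:2}).

Proposition~\ref{prop:interface} and~\eqref{eq:delta} give $s^2\hat e^2\le(1+\delta)X^2\le X^2+\delta\Ls(\w)$. With~\eqref{eq:key}, this proves the lower bound in~\eqref{eq:main}. Finally, $J_{\cl H(K)}(r)\le\|r\|_{L_2(K)}^2$ and Lemma~\ref{lem:cubic} imply $1+\delta\le\frac52\max_K\gamma_K^2$, which is the stated bound on~$\delta$.

\emph{Proof of items (\ref{it:3})--(\ref{it:4}):} Fix $K$ and $r$ with $\|r\|_{L_2(K)}=1$, write $a=a_K$, and note that $\cl H_p\subset V_K$. If $a\le p^{1/18}$, then by~\eqref{eq:Japp} and Lemma~\ref{lem:cubic}, the quotient in~\eqref{eq:delta} is
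\[
 \lesssim(1+a)^6p^{-2/3}\lesssim p^{-1/3}\lesssim1/\log p.
\]
If $a>p^{1/18}$, then~\eqref{eq:Jlow} shows that its denominator is $\gtrsim(1+a^2)^{-1}\log p$. By~\eqref{eq:Jup}, its numerator is $\lesssim(1+a^2)^{-1}\log(2+a)$ in general, and $\lesssim(1+a^2)^{-1}$ when $\cl S(K)\subset V_K$. Both items follow.

\emph{Proof of item (\ref{it:5}):} Since $k_{s,\alpha}\le2$, the supremum is at least $1/3$ by~\eqref{eq:main}. We may thus assume $\beta\ge1$. By considering large multiples of $\w$, we may also assume $f=0$, so that $\x=0$.

Choose $K$ with $a_K=\beta$, and a facet $F$ of~$K$. Let $\w_0=0$ and $u_h=0$. Let $q_h\in\RT$ have unit normal component on $F$ and zero normal component on all other facets. Then $\|q_h\|_{L_2(K)}^2\sim h_K^d$. Proposition~\ref{prop:interface} and~\eqref{eq:Jlow}, used with a degree at least $\beta$, give
\begin{equation}\label{eq:errlow}
 \|\w\|_{s,\alpha}^2\ge s^2J_{\cl H(K)}(\alpha_Kq_h)\gtrsim s^2h_K^{d-2}\log(2+\beta).
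\end{equation}

On the other hand, $b_\alpha(\w,\y)$ is a sum of terms $\pm\int_F\nu|_{K'}$ over the at most two elements $K'$ containing~$F$. Their diameters $h=h_{K'}$ are comparable to $h_K$. Scale $K'$ to unit diameter, and apply Lemma~\ref{lem:facet} and~\eqref{eq:polar} with $\epsilon=m^{-2}$. On the scaled element, the Markov inequality~\cite{Dit} gives $\|\nabla\nu\|\lesssim m^2\|\nu\|$, and
\[
 (\nabla\psi,\nabla\nu)=-(\nabla\psi,a_{K'}\tau-\nabla\nu)-a_{K'}(\psi,\dv\tau).
\]
Scaling back, we obtain, with norms over $K'$,
\[
 \Big|\int_F\nu|_{K'}\Big|\lesssim h^{d/2-1}\Big(h\|\alpha\tau-\nabla\nu\|+\alpha_{K'}h^2\|\dv\tau\|+\sqrt{\log m}\,\|\nu\|\Big).
\]
By~\eqref{eq:c}, $h+\alpha_{K'}h^2\lesssim c_\alpha\le s$. Hence $\Ls(\w)\lesssim s^2h_K^{d-2}\log m$. Comparison with~\eqref{eq:errlow} completes the proof.
\end{proof}

\subsection{A robust loss without local solves}
The Gram matrices behind $\Ls$ become ill conditioned as $s$ grows. If constants depending on shape regularity are acceptable, these matrices can be avoided altogether. Define
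\[
 \Ls^{\mathrm{ls}}(\w)=\|\w_h-\w_0\|^2+s^2\Big(\|f-\dv q_h\|^2+\sum_K\frac{\log(2+a_K)}{1+a_K^2}\|\alpha q_h+\nabla u_h\|_{L_2(K)}^2\Big).
\]

\begin{proposition}
For all $\alpha\in\cl Q$, $s>0$, and $\w\in\cl X_h$,
\[
 (1+c_\alpha/s)^{-2}\|\x-\w\|_{s,\alpha}^2\lesssim\Ls^{\mathrm{ls}}(\w)\lesssim(1+c_\alpha/s)^2\|\x-\w\|_{s,\alpha}^2.
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:interface}, \eqref{eq:Jup}, and~\eqref{eq:Jlow} with $p\ge\beta$, the factor multiplying $s^2$ is $\sim\hat e^2$. It remains to note that $|e_0-\|g\||\le2c_\alpha\hat e$ by~\eqref{eq:basic}.
\end{proof}

\subsection{Two-sided bounds for the interior error}
For $0<s_1<s_2$, \cite[Theorem~6.1(4)]{CDG} encloses $e_0^2$ between the two noncomputable numbers
\[
 \hL^\pm_{s_1,s_2}=\frac{(1+k_{s_1,\alpha})^{\pm1}s_2^2\,\hL_{s_1}(\w)-(1+k_{s_2,\alpha})^{\mp1}s_1^2\,\hL_{s_2}(\w)}{s_2^2-s_1^2}.
\]
We finish with a computable enclosure that has no scaling parameters. Up to a fixed factor, it is at least as narrow as this one for every choice of $s_1$ and $s_2$, when both use the same~$c_\alpha$.

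\begin{proposition}
Let $\w\in\cl X_h$ and $\varepsilon_h=c_\alpha(\eta_1+\eta_2)$. Then
\[
 \max(\|g\|-\varepsilon_h,0)^2\le\|\x_0-\w_0\|^2\le(\|g\|+\varepsilon_h)^2.
\]
For all $0<s_1<s_2$, the length of this interval is at most $24(\hL^+_{s_1,s_2}-\hL^-_{s_1,s_2})$. Moreover,
\begin{equation}\label{eq:gap}
 \hL^+_{s_1,s_2}-\hL^-_{s_1,s_2}\ge c_\alpha\hat e\,\max\big(e_0,\ (c_\alpha^2+4s_1^2)^{1/2}\hat e\big).
\end{equation}
\end{proposition}

\begin{proof}
The enclosure and the bound $\varepsilon_h\le2c_\alpha\hat e$ follow from~\eqref{eq:basic}. Its length is at most $4\varepsilon_h(e_0+\varepsilon_h)\le8c_\alpha\hat e\,e_0+16c_\alpha^2\hat e^2$. So it suffices to prove~\eqref{eq:gap}. With $t=c_\alpha/s_1$ and $k=k_{s_1,\alpha}$,
\[
 \hL^+_{s_1,s_2}-\hL^-_{s_1,s_2}\ge\big(1+k-(1+k)^{-1}\big)\hL_{s_1}(\w)=t(t^2+4)^{1/2}\,\hL_{s_1}(\w).
\]
Testing~\eqref{eq:res} with $PR$ gives $\hL_{s_1}(\w)\ge s_1^2\hat e^2$, while~\eqref{eq:ideal} gives $\hL_{s_1}(\w)\ge e_0^2/(t^2+4)$. The first of these bounds and the geometric mean of both yield~\eqref{eq:gap}.
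\end{proof}

By~\eqref{eq:gap}, the gap between the two ideal bounds tends to infinity with $s_1$ unless $\hat e=0$. Their convergence to a common functional, asserted in~\cite[Theorem~6.1(5)]{CDG}, therefore requires the interface error to vanish. We have not used that assertion.

\end{document}
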